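\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\NP}{\mathcal{NP}}

\title{\textbf{A Short Proof that Railcar Shunting with Four or More Sorting Tracks Is $\NP$-Hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locomotive in a flat railyard can transfer many consecutive railcars between tracks in one move. Zhao, Geunes, and Nie (2025) showed that assembling outbound trains at minimum cost with such batch moves is $\NP$-hard for every fixed number $k\ge 4$ of sorting tracks. We give a short proof of their theorem, using the same special case and the same source of hardness, the $k$-coloring of circle graphs. The transformation lists the endpoints of a set of chords, places a dummy symbol in every gap, and reads the resulting word once by first occurrences and once by last occurrences. Batch moves are then handled by a single lemma about five railcars. No characterization of conflicts between railcars is needed.

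\medskip
\noindent\textbf{Keywords:} Railcar Shunting, Stack Sorting, Batch Moves, Circle Graphs, $\NP$-Hardness
\end{abstract}

\section{Introduction}

Freight railcars seldom stand in a yard in the order in which they must leave it. In a flat yard with one-sided tracks, a locomotive reorders them by pulling cars from the open end of one track and pushing them onto another, so that each track acts as a stack. The railcar shunting problem (RSP) of Zhao et al.\ (2025) asks for a cheapest sequence of such moves that takes the cars to their destinations. Their Theorem~1 states that the RSP with $k\ge4$ sorting tracks is $\NP$-hard.

The obstacle in proving this result is that one move may carry many cars. If cars move singly, sorting with $k$ parallel stacks is a classical graph coloring problem. Batch moves can remove the constraints on which that correspondence rests. For example, sorting $[2\ 3\ \cdots\ n\ 1]$ takes $n-1$ parallel stacks with single moves, but only one stack with batch moves. Zhao et al.\ deal with this by describing conflicts under batch moves through four simultaneous conditions. They then restore the lost conflicts one at a time with a nine-step procedure, and verify that no unwanted conflict appears.

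This paper simplifies the argument in two ways.
\begin{itemize}
\item \textbf{A Uniform Transformation}: We obtain the railcar sequence directly from a chord diagram by putting a dummy group in every gap. There is no search for conflicts and no iterative renumbering.
\item \textbf{One Obstruction}: We use only one sufficient condition for two groups to need different tracks. A necessary condition is not required, because a coloring already yields a plan that sorts with single moves.
\end{itemize}

Section~\ref{sec:lr} reviews earlier work and identifies the ideas that we borrow. Section~\ref{sec:def} defines the problem, Section~\ref{sec:complexity} proves the theorem, and Section~\ref{sec:conclusion} closes with an open case. Two routine proofs appear in Appendix~\ref{sec:app}.

\section{Literature Review}\label{sec:lr}

One stream of research concerns stacks from which items move one at a time. Knuth (1968) posed stack sorting in railway terms, and Even and Itai (1971) related sorting with parallel stacks to coloring circle graphs. The way we turn a coloring into a sequence of moves is theirs. Unger (1988) proved that $k$-coloring circle graphs is $\NP$-complete for each fixed $k\ge4$, and K\"onig and L\"ubbecke (2008) proved that the least number of moves between stacks is hard to approximate. These results do not address batch moves.

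A second stream allows batch moves on a single stack, which Albert and Atkinson (2002) call a fork stack. They show that the unique shortest sequence it cannot sort is $[3\ 5\ 1\ 4\ 2]$. They output the largest item first, so in our convention this sequence reads $[3\ 1\ 5\ 2\ 4]$, and in that form it also appears as an example in Zhao et al.\ (2025). Unsortability says that the five items cannot all use one stack. In contrast, Lemma~\ref{lem:five} shows that two specified items cannot use one stack, wherever the other three are sent. This stronger statement is what allows the pattern to represent an edge of a graph.

The closest work is the proof of Zhao et al.\ (2025, Appendix~C). From it we take the special case in Definition~\ref{def:sc}, its interpretation in Lemma~\ref{lem:cost}, and the idea of using dummy groups to defeat batch moves. Versions of the elementary Property~\ref{prop:segment} occur both there and in Albert and Atkinson (2002). We prove every statement about shunting that we use. In later work, Zhao and Geunes (2026a) deduce hardness for two-sided yards from the theorem considered here. Zhao and Geunes (2026b) prove hardness for a different problem, with track capacities and without prescribed departure tracks, by way of the water sorting puzzle.

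\section{Problem Definition}\label{sec:def}

A \emph{group} is a set of coupled railcars with a common destination, and it is never split. Each track is a stack of groups whose top is the switch end, and we write sequences from top to bottom. A \emph{move} from track $i$ to track $j$ takes one or more groups from the top of $i$ and puts them on top of $j$ in the same order. It costs $c_{ij}\ge0$, however many groups it carries. In all of our instances every track is long enough to hold all groups.

\begin{definition}[\textbf{RSP}]
An instance consists of classification tracks, departure tracks, move costs, and an initial arrangement of groups on the classification tracks. A \emph{plan} is a sequence of moves after which each group with a designated departure track is on that track, and every other group is on a classification track. The objective is to find a plan of minimum total cost.
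\end{definition}

\section{Complexity}\label{sec:complexity}

We first recall the special case and its interpretation as a sorting problem. We then prove the lemma on five groups and apply it to the transformation.

\subsection{The RSP-sc and zero-shuffle solutions}

\begin{definition}[\textbf{RSP-sc}]\label{def:sc}
The classification tracks are a \emph{source} $0$, \emph{sorting tracks} $1,\dots,k$, and a \emph{sink} $k+1$. The departure tracks are $1',\dots,n'$. Groups $1,\dots,n$ start on the source in a given order $\sigma_A$, and group $g$ has destination $g'$. For given $R>0$ and $\bar c>nR$, a move costs
\begin{itemize}
\item $0$ from the source to a sorting track, or from a sorting track to the sink;
\item $R$ from the sink to $1'$, or between consecutive departure tracks;
\item $\bar c$ in every other case.
\end{itemize}
The question is whether some plan costs at most $nR$.
\end{definition}

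Zhao et al.\ leave a few moves unpriced, and we have charged $\bar c$ for them. Any prices greater than $R$ give the same proof. The direct move from the source to the sink could even be free, since two free moves through track~1 have the same effect.

A \emph{zero-shuffle solution} is a sequence of zero-cost moves that produces $\sigma_D=[n\ \cdots\ 2\ 1]$ on the sink. In such a solution each group uses exactly one sorting track. Since nothing leaves the sink, no group reaches it earlier than a smaller group.

\begin{lemma}\label{lem:cost}
An RSP-sc instance has a plan of cost at most $nR$ if and only if it has a zero-shuffle solution.
\end{lemma}

The proof, a count of the moves that enter departure tracks, is in Appendix~\ref{sec:app}.

\subsection{Groups that cannot share a track}

\begin{property}\label{prop:segment}
Suppose that at some time in a zero-shuffle solution, group $a$ is above group $b$ on a sorting track. Let $\sigma$ be either $\sigma_A$ or $\sigma_D$. If $a$ precedes $b$ in $\sigma$, then the groups between $a$ and $b$ on the track are exactly those between them in $\sigma$.
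\end{property}

\begin{proof}
Transferring two groups from one stack to another in separate moves reverses their order. Hence $a$ and $b$ travel in one move, from the source if $\sigma=\sigma_A$ and to the sink if $\sigma=\sigma_D$. That move preserves the segment from $a$ to $b$, and the segment cannot change while both groups stay on a stack.
\end{proof}

\begin{lemma}\label{lem:five}
Suppose that groups $u,x,v,y,z$ appear in this order in $\sigma_A$, not necessarily consecutively, and that $x<y<u<z<v$. Then $u$ and $v$ use different sorting tracks in every zero-shuffle solution.
\end{lemma}

\begin{proof}
Suppose that they use the same track, and consider the moment just after $y$ leaves the source. Both $u$ and $v$ have left the source, because they precede $y$ in $\sigma_A$. Neither has reached the sink, because the smaller group $y$ has not. Both are therefore on their common track.

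\smallskip
\noindent\textbf{Case I: $u$ is above $v$.} By Property~\ref{prop:segment} for $\sigma_A$, the groups between them include $x$ but not $y$. Thus $u$ is above $x$ without $y$ between them. This contradicts Property~\ref{prop:segment} for $\sigma_D$, in which $u,y,x$ appear in this order.

\smallskip
\noindent\textbf{Case II: $v$ is above $u$.} By Property~\ref{prop:segment} for $\sigma_D$, the groups between them include $z$ but not $y$. Thus $v$ is above $z$ without $y$ between them. This contradicts Property~\ref{prop:segment} for $\sigma_A$, in which $v,y,z$ appear in this order.
\end{proof}

\subsection{Equivalence between circle graph coloring and the RSP-sc}

A \emph{circle graph} $H$ is the intersection graph of $m$ chords of a circle with distinct endpoints. Reading the endpoints around the circle gives a word $w_1\cdots w_{2m}$ in which each vertex occurs twice. Vertices $u$ and $v$ are adjacent exactly when their occurrences alternate, as $u\,v\,u\,v$ or $v\,u\,v\,u$. Such a word can be computed from $H$ in polynomial time (Spinrad, 1994). Like Zhao et al., we start from the theorem of Unger (1988): \emph{for every fixed $k\ge4$, it is $\NP$-complete to decide whether a circle graph has a proper $k$-coloring.}

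Given the word, we build an RSP-sc instance with $R=1$ and $\bar c=n+1$ in two steps.
\begin{enumerate}[Step 1.]
\item Put a new dummy symbol in every gap, obtaining
\[
W=w_1\,d_1\,w_2\,d_2\cdots d_{2m-1}\,w_{2m}.
\]
Create one group for each of the $n=3m-1$ distinct symbols of $W$.
\item Number the groups $1,\dots,n$ in order of \emph{last} occurrence in $W$, and let $\sigma_A$ list them in order of \emph{first} occurrence. The one occurrence of a dummy is both its first and its last.
\end{enumerate}

For example, the word $p\,q\,p\,r\,q\,r$ represents the path with edges $pq$ and $qr$, and it is transformed as follows:
\[
\begin{array}{r|ccccccccccc}
W & p&d_1&q&d_2&p&d_3&r&d_4&q&d_5&r\\ \hline
\text{Last occurrences} & &1& &2&3&4& &5&6&7&8\\
\text{First occurrences} &3&1&6&2& &4&8&5& &7&
\end{array}
\]
Here $\sigma_A=[3\ 1\ 6\ 2\ 4\ 8\ 5\ 7]$. Lemma~\ref{lem:five} applied to $[3\ 1\ 6\ 2\ 4]$ separates $p=3$ from $q=6$, and applied to $[6\ 4\ 8\ 5\ 7]$ it separates $q=6$ from $r=8$.

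\begin{lemma}\label{lem:color}
For every $k\ge1$, the sequence $\sigma_A$ has a zero-shuffle solution with $k$ sorting tracks if and only if $H$ is $k$-colorable.
\end{lemma}

\begin{proof}
Given a zero-shuffle solution, color each vertex by the sorting track that its group uses. Let $u$ and $v$ be adjacent, with $u$ occurring first. Every gap holds a dummy, so $W$ has a subsequence
\[
u\ x\ v\ y\ u\ z\ v
\]
in which $x,y,z$ are dummies. The first occurrences come in the order $u,x,v,y,z$, and the last occurrences give $x<y<u<z<v$. By Lemma~\ref{lem:five}, $u$ and $v$ have different colors.

Conversely, take a proper coloring of $H$ with colors $1,\dots,k$, and give every dummy color~1. Scan $W$ from left to right. At the first occurrence of a symbol, move its group alone from the source to the sorting track of its color. At the last occurrence, move that group alone to the sink. For a dummy, make the two moves in succession. Moves of the first kind are possible by the definition of $\sigma_A$. A move of $u$ to the sink could be obstructed only by a group $v$ of the same color that arrived after $u$ and has not yet left. Then $W$ contains $u\,v\,u\,v$, so $u$ and $v$ are adjacent vertices of the same color, which is impossible. The groups enter the sink in the order $1,\dots,n$ and so form $\sigma_D$.
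\end{proof}

The transformation takes polynomial time. By Lemmas~\ref{lem:cost} and~\ref{lem:color}, the resulting instance has a plan of cost at most $nR$ exactly when $H$ is $k$-colorable. The RSP-sc also belongs to $\NP$, because a zero-shuffle solution has at most $2n$ moves. Together with Unger's theorem, this proves the result of Zhao et al.

\begin{theorem}\label{th:main}
For every fixed $k\ge4$, the RSP-sc with $k$ sorting tracks is $\NP$-complete, even with $R=1$ and $\bar c=n+1$. In particular, finding an optimal RSP plan with $k$ sorting tracks is $\NP$-hard.
\end{theorem}

\subsection{Unrestricted costs}

Theorem~\ref{th:main} locates the difficulty in the use of the $k$ sorting tracks. If one wants only its last sentence, in which the costs may be chosen freely, then even Unger's theorem can be avoided. Appendix~\ref{sec:app} proves the following by adapting the familiar encoding of set cover as a directed Steiner tree problem. It is independent of the argument above and says nothing about the RSP-sc.

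\begin{proposition}\label{prop:free}
For every fixed $k\ge1$, the RSP with classification tracks $0,\dots,k+1$ and unrestricted costs is $\NP$-hard, even if all groups start on track $0$ and have distinct destinations.
\end{proposition}

\section{Conclusion and Future Research}\label{sec:conclusion}

Once a dummy stands in every gap of a chord diagram, each crossing produces the pattern $[3\ 1\ 5\ 2\ 4]$, and no batch move lets the groups in the roles of $3$ and $5$ share a track. The fewest sorting tracks that permit a zero-shuffle solution is then the chromatic number of the circle graph.

Our argument leaves the RSP-sc with two or three sorting tracks unresolved. Two-coloring is easy, and a recent preprint of Lewandowski (2026) gives a polynomial-time algorithm for 3-coloring circle graphs. A hardness proof for these cases would therefore need a different starting point.

\section*{References}
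\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Albert, M. H., \& Atkinson, M. D. (2002). \emph{Sorting with a forklift}. arXiv:cs/0209016.
\item Even, S., \& Itai, A. (1971). Queues, stacks and graphs. In \emph{Theory of Machines and Computations} (pp.~71--86). Academic Press.
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations} (pp.~85--103). Plenum.
\item Knuth, D. E. (1968). \emph{The Art of Computer Programming} (Vol.~1). Addison-Wesley.
\item K\"onig, F. G., \& L\"ubbecke, M. E. (2008). Sorting with complete networks of stacks. In \emph{ISAAC 2008}, LNCS 5369 (pp.~895--906). Springer.
\item Lewandowski, B. (2026). \emph{Polynomial-time algorithm for 3-coloring of circle graphs}. arXiv:2612.36119.
\item Spinrad, J. (1994). Recognition of circle graphs. \emph{Journal of Algorithms, 16}(2), 264--282.
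\item Unger, W. (1988). On the $k$-colouring of circle-graphs. In \emph{STACS 88}, LNCS 294 (pp.~61--72). Springer.
\item Zhao, R., \& Geunes, J. (2026a). \emph{A novel hybrid heuristic--reinforcement learning optimization approach for a class of railcar shunting problems}. arXiv:2603.05579.
\item Zhao, R., \& Geunes, J. (2026b). \emph{Optimization of the railcar assignment problem using zone-based double deep reinforcement learning}. arXiv:2608.18442.
\item Zhao, R., Geunes, J., \& Nie, X. (2025). \emph{Optimizing railcar movements to create outbound trains in a freight railyard}. arXiv:2505.06510.
\end{list}

\appendix
\section{Proofs of Lemma~\ref{lem:cost} and Proposition~\ref{prop:free}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
After a zero-shuffle solution, move the whole train from the sink to $1'$. Then, for $j=1,\dots,n-1$, move all but the bottom group from $j'$ to $(j+1)'$. This plan costs $nR$.

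Conversely, every departure track must be entered, and each move entering one costs at least $R$. A plan of cost at most $nR$ therefore enters each departure track exactly once, at cost $R$, and all its other moves are free. The only move of cost $R$ out of the classification tracks goes from the sink to $1'$. It is made once, so it carries all $n$ groups, and only free moves precede it. To reach $n'$, group $n$ then needs the moves from $j'$ to $(j+1)'$ for $j=1,\dots,n-1$ in turn, and these exhaust the budget. Groups left on $j'$ never move again, and groups taken from it never return. Hence the move out of $j'$ leaves exactly group $j$, which must have been at the bottom. The train formed on the sink by the free moves was thus $\sigma_D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Computing the size $\tau$ of a smallest vertex cover of a graph $(V,E)$ is $\NP$-hard (Karp, 1972). Create a departure track $v'$ for each $v\in V$. For each $e\in E$, create a departure track $e'$ and a group on track $0$ with destination $e'$. Moves between classification tracks are free, as are moves from $v'$ to $e'$ when $v\in e$. A move from a classification track to a track $v'$ costs $1$, and every other move costs $|V|+1$. We claim that the optimal cost is $\tau$.

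Take the vertices $v$ of a smallest cover in turn. Move the groups off track $0$ singly, sending those whose edges contain $v$ to track $1$ and the rest to track $2$. Return any groups on track $2$ to track $0$. Move the contents of track $1$ to $v'$ in one batch, and deliver them singly from there. This plan costs at most $\tau$.

Since $\tau\le|V|$, an optimal plan makes no move of cost $|V|+1$. Each track $e'$ is therefore entered from some $v'$ with $v\in e$, and $v'$ was itself entered at cost $1$. The vertices whose tracks are entered form a cover, so the plan costs at least $\tau$.
\end{proof}

\end{document}
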